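# On the optimal robustness margin for stability in probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a state-dependent perturbation of a stochastic differential equation can be before the origin stops being globally asymptotically stable in probability. For locally Lipschitz coefficients we give an explicit admissible bound, or margin, in terms of crossing times of annuli, Lipschitz constants and the least singular value of the diffusion matrix. Suppose that, near the origin of $\mathbb R^n$, a Lyapunov function is comparable to $|x|^p$ and decreases at a rate of order at least $|x|^{p+q}$, with $p,q>0$. Then the margin that can be guaranteed is $\exp(-\Theta(|x|^{-q}))$. If in addition the noise is of order at least $|x|^{1+\ell}$ in every direction, with $\ell>0$, the margin becomes a power of $|x|$ with critical exponent $1+\ell+\min\{q/2,n\ell\}$. Both statements are sharp over these classes in every dimension. Finally, for smooth coefficients, a power margin persists under degenerate noise that satisfies a quantitative Hörmander condition.

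## I. Introduction

Stability is of practical use only if it survives errors in the model. This is often formalized by a *margin*: a function $\delta$, positive away from the equilibrium, such that no disturbance with $|u|\le\delta(x)$ destroys stability. For ordinary differential equations, margins follow from the smooth converse theorem of [9], and their order is known for homogeneous systems [13]. Discrete-time stochastic systems are treated in [14].

For stochastic differential equations (SDEs), Moldenhauer, Nešić, Granzotto, Postoyan and Teel [10, Theorem 1] proved that global asymptotic stability in probability (GASp) has a margin whenever there is a Lyapunov function of class $\mathcal C^2$ away from the origin. Their margin comes from a uniform continuity argument and has no stated size. They obtain a margin proportional to $|x|$ when the Lyapunov decrease dominates the function and its scaled derivatives [10, Theorems 2 and 3], in line with the theory of stability in the first approximation [6, Chapter 7]. This leaves out slower decay, such as the algebraic rates classified for deterministic systems in [11]. A qualitative converse theorem would not close the gap, because a Lyapunov function yields the size of a margin only once its derivatives are bounded.

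This paper determines that size. We first strengthen [10, Theorem 1] to an explicit margin, which allows adapted disturbances in both drift and diffusion and needs no Lyapunov function. We then specialize to a Lyapunov function comparable to $|x|^p$ with decrease at least $|x|^{p+q}$. Without an assumption on the noise, the worst-case margin is exponentially small in $|x|^{-q}$. Noise of size at least $|x|^{1+\ell}$ in all directions raises it to a power of $|x|$, with critical exponent
$$\kappa:=1+\ell+\min\{q/2,\;n\ell\}.\tag{1}$$
For $q<2n\ell$ our upper and lower bounds agree up to constant factors, and otherwise they agree in the exponent. For smooth coefficients we also obtain a power margin from a bracket condition on the noise, without identifying its exponent.

Several of the tools are borrowed. Steering an auxiliary solution by feedback and paying for this with Girsanov's theorem is the generalized coupling method; see Kulik and Scheutzow [7], and Birrell [2] for sensitivity to both drift and diffusion. Forcing two solutions to meet by an added drift is due to [1]. The dimension-dependent part of (1) is motivated by perturbation bounds for Markov chains that depend only on the number of states [12], [15], and by hypothesis testing with finite memory [4]. For degenerate noise we use the density estimates of Kusuoka and Stroock [8].

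Section II fixes the solution and stability concepts, and Section III poses the problem. Margins are derived in Section IV, and their optimality is the subject of Section V. The longer proofs are collected in Section VI, and Section VII concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $s_+:=\max\{s,0\}$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. The class $\mathcal{PD}$ consists of the continuous functions $\mathbb R^n\to[0,\infty)$ that vanish exactly at $0$, and $\mathcal C_0^2$ of the continuous functions that are $\mathcal C^2$ off the origin. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

## II. Preliminaries

### A. Solutions

Let $w$ be a $d$-dimensional Brownian motion on a filtered probability space, and consider
$$\mathrm dx=f(x,u_t)\,\mathrm dt+g(x,u_t)\,\mathrm dw,\tag{2}$$
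where $x\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The maps $f$ and $g$ are locally Lipschitz and vanish at $(0,0)$. With $f_0:=f(\cdot,0)$ and $g_0:=g(\cdot,0)$, the *nominal* system is
$$\mathrm dx=f_0(x)\,\mathrm dt+g_0(x)\,\mathrm dw.\tag{3}$$

**Definition 1.** For $\delta\in\mathcal{PD}$, a *$\delta$-solution* is a continuous adapted process, defined up to its explosion time, that satisfies (2) for some progressively measurable $u_t$ with $|u_t|\le\delta(x_t)$. The probability space is arbitrary, and $x_0$ may be random.

We use Itô's formula and Girsanov's theorem as in [5]. We also use the exponential inequality: a continuous local martingale with $M_0=0$ and $\langle M\rangle\le b$ satisfies $\mathbb P[\sup M\ge a]\le\exp(-a^2/(2b))$.

### B. Stability notions

**Definition 2.** A family of solutions is *stable and convergent* if
1. each member almost surely exists for all $t\ge0$ and tends to $0$;
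2. for all $\varepsilon,\eta>0$ there is $r>0$ such that each member with $|x_0|\le r$ satisfies $\mathbb P[\sup_t|x_t|>\varepsilon]<\eta$.

The origin is *GASp* for (3) if the nominal solutions form such a family. A function $\delta\in\mathcal{PD}$ is a *margin* if the $\delta$-solutions do.

The choice $u_t=\mathfrak u(t_0+t,x_t)$ is allowed, so every margin satisfies the conclusion of [10, Theorem 1].

## III. Problem statement

Let $\mathcal L_uV:=\nabla V^\top f(x,u)+\frac12\operatorname{Tr}\big(g(x,u)^\top\nabla^2V\,g(x,u)\big)$. The hypothesis of [10, Theorem 1] is the following.

**Assumption 1.** There are $V\in\mathcal C_0^2$, $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\varrho\in\mathcal{PD}$ such that $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$ and $\mathcal L_0V(x)\le-\varrho(x)$ for all $x\ne0$.

We ask for the largest margin that can be guaranteed from $\alpha_1,\alpha_2,\varrho$, the Lipschitz constants and a lower bound on the noise. Nothing is assumed about the size of the derivatives of $V$.

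## IV. Robustness margins

Section IV-A gives a margin for every system whose origin is nominally GASp. Section IV-B evaluates it under power-law bounds, and Section IV-C considers degenerate noise.

### A. An explicit margin (general case)

We quantify nominal stability one annulus at a time.

**Definition 3.** A *ladder* is a sequence $(r_k,T_k)_{k\in\mathbb Z}$ with $r_{k+1}\ge8r_k>0$ and $T_k\ge1$ that has the following property. With probability at least $9/10$, a nominal solution with $r_{k-1}\le|x_0|\le r_k$ reaches radius $r_{k-1}/4$ by time $T_k$ and before radius $r_{k+1}/4$.

Write $E_k:=\{x: r_{k-1}/4\le|x|\le r_{k+1}\}$.

**Proposition 1.** Under Assumption 1, any radii with $r_{k+1}\ge8r_k$ and $\alpha_1(r_{k+1}/4)\ge20\alpha_2(r_k)$ form a ladder with
$$T_k:=\max\{1,\;20\alpha_2(r_k)/\min\nolimits_{E_k}\varrho\}.\tag{4}$$
A ladder also exists if the origin is merely GASp for (3).

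The proof is in Section VI-A. Given a ladder, choose $L_k\ge1$ such that, whenever $|x|,|y|,|u|\le r_{k+1}$,
$$|f(x,u)-f_0(y)|\le L_k(|x-y|+|u|),\qquad\|g(x,u)-g_0(y)\|\le\sqrt{L_k}\,(|x-y|+|u|).$$
Choose also $\sigma_k\ge0$ with $g_0g_0^\top\succeq\sigma_k^2I$ on $E_k$. The value $\sigma_k=0$ is allowed. Define
$$\delta_k:=\max\left\{\frac{r_{k-1}}{10}e^{-3L_kT_k},\ \ \frac{\sigma_k}{25L_k\sqrt{T_k}},\ \ r_{k+1}\left(\frac{c_0\,\sigma_k}{\sqrt{L_k}\,r_{k+1}\log(e+L_kT_k)}\right)^{n+1}\right\},\tag{5}$$
where $c_0\in(0,1)$ is an absolute constant fixed in Section VI-B. Since $\sigma_k\le\sqrt{L_k}\,r_{k-1}/4$, we have $\delta_k\le r_{k-1}$.

We say that $\delta\in\mathcal{PD}$ *descends at level $k$* if there is $T_k'<\infty$ with the following property. With probability at least $3/4$, each $\delta$-solution with $r_{k-1}\le|x_0|\le r_k$ reaches radius $r_{k-1}$ by time $T_k'$ and before radius $r_{k+1}$.

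**Proposition 2.** If $\delta(x)\le\delta_k$ for $r_{k-1}\le|x|\le r_{k+1}$, then $\delta$ descends at level $k$.

**Proposition 3.** If $\delta(x)\le|x|$ for all $x$ and $\delta$ descends at every level, then $\delta$ is a margin.

These are proved in Sections VI-B and VI-C. Together they give the main result.

**Theorem 1.** Suppose that Assumption 1 holds, or only that the origin is GASp for (3), and take any ladder. Let $\delta(x)$ be the function of $|x|$ that equals $\min\{\delta_{k-1},\delta_k,\delta_{k+1}\}$ at $r_k$, is affine between consecutive radii, and vanishes at $0$. Then $\delta$ is a margin.

*Proof.* For $r_{k-1}\le|x|\le r_{k+1}$ we have $0<\delta(x)\le\delta_k\le r_{k-1}\le|x|$. Hence $\delta\in\mathcal{PD}$, and Propositions 2 and 3 apply. ∎

### B. Power-law decrease and the effect of noise

**Assumption 2.** Assumption 1 holds, and there are $p,a_1,a_2,a_3>0$ and $q\ge0$ such that, near the origin,
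$$\alpha_1(|x|)\ge a_1|x|^p,\qquad\alpha_2(|x|)\le a_2|x|^p,\qquad\varrho(x)\ge a_3|x|^{p+q}.$$

For deterministic systems and $q>0$, this gives $|x_t|=O(t^{-1/q})$.

**Assumption 3.** There are $a_4>0$ and $\ell\ge0$ such that $g_0(x)g_0(x)^\top\succeq a_4|x|^{2+2\ell}I$ near the origin.

**Theorem 2.** Under Assumption 2 there is a margin that satisfies, near the origin,
$$\delta(x)\ge c|x|\exp(-C|x|^{-q}).\tag{6}$$
If Assumption 3 holds as well, there is a margin that satisfies, near the origin,
$$\delta(x)\ge c|x|^{1+\ell}\max\left\{|x|^{q/2},\ |x|^{n\ell}\,\big|\log|x|\big|^{-(n+1)}\right\}.\tag{7}$$

*Proof.* Take $\lambda\ge8$ with $a_1(\lambda/4)^p\ge20a_2$. Put $r_k:=\lambda^kr_0$ for $k\le1$, with $r_0$ small, and continue upward as in Proposition 1. For $k\le0$, we may take $L_k$ constant, and (4) gives $T_k\le Cr_k^{-q}$. Under Assumption 3 we may take $\sigma_k=cr_k^{1+\ell}$. Substitute these values in (5) and apply Theorem 1. ∎

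By (7), a margin of order $|x|^\kappa$ exists if $q\le2n\ell$. If $q>2n\ell$, the same holds up to a logarithmic factor. For $q=0$, (6) is a proportional margin, obtained without the derivative bounds used in [10, Theorem 2].

### C. Degenerate noise

Assumption 3 requires $d\ge n$. For smooth coefficients, it is enough that the dynamics spread the noise to all directions.

Let $Z_1,\dots,Z_d$ be the columns of $g_0$, and let $Z_0:=f_0-\frac12\sum_{i\ge1}(DZ_i)Z_i$. Define
$$\mathcal Z_0:=\{Z_1,\dots,Z_d\},\qquad\mathcal Z_{j+1}:=\mathcal Z_j\cup\{[Z_i,Z]:0\le i\le d,\ Z\in\mathcal Z_j\}.$$
Let $\lambda_j(x)$ be the least eigenvalue of $\sum_{Z\in\mathcal Z_j}Z(x)Z(x)^\top$.

**Assumption 4.** Near the origin, $f_0$ and $g_0$ are $\mathcal C^\infty$, and $\lambda_j(x)\ge c|x|^{N_0}$ for some $j$ and $N_0$.

**Theorem 3.** Under Assumptions 2 and 4 there are $N<\infty$ and a margin that equals $|x|^N$ near the origin.

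See Section VI-D for the proof.

**Corollary 1.** Let $f_0$ and $g_0$ be polynomial and let Assumption 2 hold. If $\bigcup_j\mathcal Z_j$ spans $\mathbb R^n$ at every small $x\ne0$, then the conclusion of Theorem 3 holds.

*Proof.* The sets $\{\lambda_j=0\}$ form a decreasing chain of algebraic sets, which stabilizes by Hilbert's basis theorem. So for some $j$ the continuous semialgebraic function $\lambda_j$ vanishes only at $0$ within a small closed ball. The Łojasiewicz inequality [3, Corollary 2.6.7] then bounds it below by $c|x|^{N_0}$. ∎

## V. Optimality

Theorem 2 cannot be improved in the following sense, even when the disturbance enters only the drift.

**Theorem 4.** Let $n\ge1$ and $p,q,\ell>0$, and let $\kappa$ be as in (1). Consider systems $\mathrm dx=(f_0(x)+u)\,\mathrm dt+g_0(x)\,\mathrm dw$ on $\mathbb R^n$ with locally Lipschitz coefficients.

1. There are a system with $g_0=0$ satisfying Assumption 2, and $c>0$, such that no margin is at least $\exp(-c|x|^{-q})$ near the origin.
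2. If $q<2n\ell$, there are a system satisfying Assumptions 2 and 3, and $C>0$, such that no margin is at least $C|x|^\kappa$ near the origin.
3. If $q\ge2n\ell$ and $\kappa'<\kappa$, there is a system satisfying Assumptions 2 and 3 such that no margin is at least $|x|^{\kappa'}$ near the origin.

The proof is in Section VI-E. The destabilizing disturbances are time-invariant, locally Lipschitz functions of the state, so Theorem 4 also applies to the narrower class of disturbances in [10]. It is a worst-case statement: individual systems may have larger margins, and our examples need not be differentiable at the origin.

**Remark 1.** Noise of rank $n-1$ is not enough for a power margin. In the example for item 1, add the noise $|x|(I-xx^\top/|x|^2)\,\mathrm dw$ and the drift $-\frac{n-1}2x$. The evolution of $|x|$ is unchanged, and so is the conclusion.

## VI. Proofs

### A. Proof of Proposition 1

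Let $\tau$ be the exit time from $\{r_{k-1}/4<|x|<r_{k+1}/4\}$. Under Assumption 1, Itô's formula gives
$$\mathbb E V(x_{\tau\wedge t})+\mathbb E[\tau\wedge t]\min\nolimits_{E_k}\varrho\le\alpha_2(r_k).$$
Hence an exit through the outer sphere and the event $\tau>T_k$ each have probability at most $1/20$.

Now assume only GASp. Fix a closed ball and $a>0$. Choose $a'>0$ such that solutions with $|x_0|<a'$ stay in $\{|x|\le a\}$ with probability at least $39/40$. For each initial point there are $t$ and $R$ with
$$\mathbb P\big[|x_t|<a',\ \sup\nolimits_{s\le t}|x_s|<R\big]>39/40.$$
This event is open in path space, and solutions depend continuously in probability on the initial point. So the inequality holds on a neighbourhood of that point.

By compactness and the Markov property, there are $T$ and $R$ such that, uniformly over the ball,
$$\mathbb P\big[\sup\nolimits_{t\ge0}|x_t|<R,\ \sup\nolimits_{t\ge T}|x_t|\le a\big]\ge19/20.\tag{8}$$
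Starting from $r_0=1$, choose radii such that solutions with $|x_0|\le r_k$ stay below $r_{k+1}/4$ with probability at least $19/20$. This is possible by stability for $k<0$ and by (8) for $k\ge0$. Then (8) with $a=r_{k-1}/4$ provides $T_k$. ∎

### B. Proof of Proposition 2

Write $r:=r_{k-1}$, $R:=r_{k+1}$ and $\Delta:=\delta_k$. Rescale time so that $L_k=1$. The crossing time becomes $T:=L_kT_k\ge1$, and the noise bound becomes $\sigma:=\sigma_k/\sqrt{L_k}\le r/4$. Compose $f_0$ and $g_0$ with the projection onto the ball of radius $R$. They are then globally $1$-Lipschitz, and the statement is unaffected.

Let $x$ be a $\delta$-solution with $r\le|x_0|\le r_k$. For parameters $K\ge0$, $a\in(0,r/2]$ and $T'<\infty$, let
$$\mathrm dy=f_0(y)\,\mathrm dt+g_0(y)\,\mathrm dw+Kz\,\mathbf 1_{t<\tau}\,\mathrm dt,\qquad y_0=x_0,\qquad z:=x-y.$$
Here $\tau$ is the first time at which $|x|=r$, $|y|=R/2$, $|z|=a$ or $t=T'$. Before $\tau$ we have $r<|x|<R$ and $r/2<|y|<R/2$.

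Let $\mathsf S:=\{|z_\tau|=a\}$. Let $\mathsf D$ be the event that $y$ reaches radius $r/2$ by time $T'$ and before radius $R/2$. On $\mathsf D\setminus\mathsf S$ we must have $|x_\tau|=r$. It therefore suffices to choose the parameters so that
$$\mathbb P[\mathsf D]-\mathbb P[\mathsf S]\ge3/4.\tag{9}$$

Put $U:=|z|^2+\Delta^2$. Before $\tau$, the drift of $z$ differs from $-Kz$ by at most $|z|+\Delta$, and its diffusion matrix has norm at most $|z|+\Delta$. For each integer $\nu\ge1$, Itô's formula gives
$$\text{drift of }U^\nu\ \le\ \nu U^{\nu-1}\big((4\nu+1)U-2K|z|^2\big).\tag{10}$$
If $\sigma>0$, the feedback term equals $g_0(y)v_t$, where
$$v_t:=Kg_0(y)^\top\big(g_0(y)g_0(y)^\top\big)^{-1}z\,\mathbf 1_{t<\tau},\qquad|v_t|\le K|z|/\sigma.$$
We distinguish cases according to which term attains the maximum in (5).

**Case 1: $\Delta=re^{-3T}/10$.** Take $K=0$, $a=r/2$ and $T'=T$. Then $y$ is nominal, so $\mathbb P[\mathsf D]\ge0.9$. By (10), $\mathbb EU_\tau\le\Delta^2e^{5T}$. Thus $\mathbb P[\mathsf S]\le0.04$, and (9) holds.

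**Case 2: $\Delta=\sigma/(25\sqrt T)$.** Take $K=5$, $a=r/2$ and $T'=T$. By (10) with $\nu=1$,
$$\mathbb E|z_\tau|^2+5\,\mathbb E\int_0^\tau|z|^2\mathrm dt\le5\Delta^2T.$$
Hence $\mathbb P[\mathsf S]\le0.002$ and $\frac12\mathbb E\int|v|^2\mathrm dt\le1/50$. Since $v$ is bounded, Girsanov's theorem gives a measure under which $y$ is nominal. The relative entropy of $\mathbb P$ with respect to it is at most $1/50$. By Pinsker's inequality, probabilities under the two measures differ by at most $0.1$. So $\mathbb P[\mathsf D]\ge0.8$, and (9) holds.

**Case 3: the third term.** Put
$$\Lambda:=C_0\log(e+T),\qquad\eta:=e^{-\Lambda},\qquad\theta:=\frac1{100\Lambda},\qquad J_1:=\lceil1000T/\theta\rceil.$$
Take $\nu:=\lceil\Lambda\rceil$, $K:=4\nu+1\le9\Lambda$, $a:=2\Delta$ and $T':=J_1\theta$. Fix the absolute constant $C_0\ge1$ so large that, for all $T\ge1$,
$$\eta J_1\le10^{-3},\qquad(1+\nu KT')(2/5)^\nu\le10^{-2}.$$
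Set $c_0:=1/(9000C_0)$, so that $\Delta=R\big(\sigma/(9000\Lambda R)\big)^{n+1}$.

The right side of (10) is $\nu KU^{\nu-1}(\Delta^2-|z|^2)\le\nu K(2\Delta^2)^\nu$. Since $U_\tau=5\Delta^2$ on $\mathsf S$, we get $\mathbb P[\mathsf S]\le0.01$. It remains to bound $\mathbb P[\mathsf D]$.

Let $G:=\{r/2<|\xi|<R/4\}$ and $h:=\sigma\theta/12$. Let $\xi_1,\dots,\xi_N$ be a maximal $h$-separated subset of $G$. Comparing volumes gives $N\le(R/h)^n$. With $\epsilon:=1/(100N)$, it follows that
$$|v_t|\le18\Lambda\Delta/\sigma\le\epsilon/5.\tag{11}$$

Call an interval $[s,s+\theta]$ *calm* for a process if its norm stays strictly between $2/3$ and $3/2$ times its value at $s$. For $y$, and for nonzero nominal solutions, the logarithm of the norm has drift bounded by $3$ and quadratic variation rate bounded by $1$. By the exponential inequality, an interval starting at a stopping time is calm with conditional probability at least $1-\eta$.

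Let $P$ be the nominal transition operator over time $\theta$. Below, $F$ is a bounded Borel function.

*Step 1: a small added drift.* Let $Y$ start at $\xi$ and solve (3) with added drift $g_0(Y)v_t$, where $|v_t|\le\bar v\le1$. We claim that
$$|\mathbb EF(Y_\theta)-PF(\xi)|\le\bar v\,P|F|(\xi)+\eta\sup|F|.\tag{12}$$

Under the Girsanov measure $\tilde{\mathbb P}$, the process $Y$ is nominal. Moreover $\mathrm d\mathbb P/\mathrm d\tilde{\mathbb P}=Q:=\exp(M_\theta-\frac12\langle M\rangle_\theta)$, for a $\tilde{\mathbb P}$-martingale $M$ with $\langle M\rangle_\theta\le\bar v^2\theta$. The left side of (12) is $|\tilde{\mathbb E}[(Q-1)F(Y_\theta)]|$.

On $\{|M_\theta|\le\bar v/4\}$ we have $|Q-1|\le\bar v$. The complement has $\tilde{\mathbb P}$-probability at most $2\eta^3$, and $\tilde{\mathbb E}(Q-1)^2\le e^\theta-1\le1/2$. The Cauchy–Schwarz inequality gives (12). The same proof applies conditionally on the past at a given time.

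*Step 2: nearby initial points.* For $\xi,\xi'\in G$ with $|\xi-\xi'|\le h$, we claim that
$$|PF(\xi')-PF(\xi)|\le\tfrac14P|F|(\xi)+5\eta\sup|F|.\tag{13}$$

Let $X$ be nominal from $\xi'$. Let $Y$ start at $\xi$, with the same noise and the added drift $\frac\sigma4(X-Y)/|X-Y|$. Switch this drift off once $X=Y$, or $|X-Y|=2h$, or $X$ leaves $\{r/3<|x|<3R/8\}$. Until then $Y\in E_k$, so (12) applies with $\bar v=1/4$.

Until then, too, the drift of $|X-Y|$ is at most $3h-\sigma/4\le-2h/\theta$. Therefore
$$|X_t-Y_t|\le h-2ht/\theta+M_t,$$
where $M$ is a martingale with $\langle M\rangle_\theta\le4h^2\theta$. Outside an event of probability $2\eta$, we have $\sup_{t\le\theta}M_t<h$ and $[0,\theta]$ is calm for $X$. In that case the two processes meet before time $\theta$ and coincide afterwards. This proves (13).

*Step 3: a discounted exit probability.* Let $\gamma:=\exp(-\theta/(100T))$. For a path, let $J$ be the first integer $j\ge0$ such that it lies outside $G$ at time $j\theta$. With $X$ nominal from $\xi$, define
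$$H(\xi):=\mathbb E\big[\gamma^J\,\mathbf 1\{J<\infty,\ |X_{J\theta}|\le r/2\}\big],\qquad\bar H:=PH.$$
Then $H=\gamma\bar H$ on $G$. Suppose that $X$ reaches radius $r/4$ as in Definition 3 and that the following interval is calm. Then $|X_{J\theta}|\le r/2$ and $J\theta\le T+\theta$. Hence $H(x_0)\ge e^{-0.0101}(0.9-\eta)\ge0.88$.

*Step 4: convexification.* Define
$$\psi(s):=s+\epsilon\sum_{i=1}^N\big(s-\bar H(\xi_i)\big)_+,\qquad s\in[0,1].$$
This function is convex, with $\psi(0)=0$ and slope in $[1,1.01]$.

Fix $\xi\in G$, and choose $i$ with $|\xi-\xi_i|\le h$. Put $b:=\bar H(\xi)$, $b_i:=\bar H(\xi_i)$ and $\mu:=P|H-b|(\xi)$. By (13) with $F=H-b$, we have $|b-b_i|\le\mu/4+5\eta$. Apply Jensen's inequality to all terms of $\psi$ except the $i$-th. This gives
$$P(\psi\circ H)(\xi)-\psi(b)\ \ge\ \tfrac\epsilon2\big(P|H-b_i|(\xi)-|b-b_i|\big)\ \ge\ \tfrac\epsilon2\big(\mu-2|b-b_i|\big)\ \ge\ \tfrac{\epsilon\mu}4-5\epsilon\eta.$$

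Now apply (11) and (12) with $F=\psi\circ H-\psi(b)$, which satisfies $|F|\le1.01|H-b|$. Replacing a nominal step by a step of $y$ costs at most $1.01(\epsilon\mu/5+\eta)$. Convexity also gives $\gamma\psi(b)\ge\psi(\gamma b)=\psi(H(\xi))$. Hence, on $\{y_{j\theta}\in G\}$,
$$\gamma\,\mathbb E\big[\psi(H(y_{(j+1)\theta}))\mid\mathcal F_{j\theta}\big]\ge\psi(H(y_{j\theta}))-2\eta.$$

Multiply by $\gamma^j$ and sum over $j<J\wedge J_1$, with $J$ evaluated along $y$. Since $\gamma^{J_1}\le e^{-10}$, we obtain
$$1.01\Big(\mathbb P\big[J\le J_1,\ |y_{J\theta}|\le r/2\big]+e^{-10}\Big)\ge0.88-2\eta J_1.$$
So this probability is at least $0.86$. If in addition all $J_1$ grid intervals are calm for $y$, then $\mathsf D$ occurs. Thus $\mathbb P[\mathsf D]\ge0.85$, and (9) holds. ∎

### C. Proof of Proposition 3

Since $\delta(x)\le|x|$, the coefficients along a $\delta$-solution are $O(|x|)$ on bounded sets. By Grönwall's inequality, a solution starting at $0$ stays there.

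For $x\ne0$, define $k(x)$ by $r_{k(x)-1}<|x|\le r_{k(x)}$. Put $t_0:=0$ and $k_j:=k(x_{t_j})$. Let $t_{j+1}$ be the first time after $t_j$ at which $|x|\in\{r_{k_j-1},r_{k_j+1}\}$, or $t_j+T'_{k_j}$ if that is earlier.

Conditioned on any event in $\mathcal F_{t_j}$ of positive probability, the shifted process is again a $\delta$-solution. So $k_{j+1}=k_j-1$ with conditional probability at least $3/4$, and $k_{j+1}\le k_j+1$ always. Therefore
$$\mathbb E[2^{k_{j+1}}\mid\mathcal F_{t_j}]\le\tfrac78\,2^{k_j}.$$
It follows that $k_j\to-\infty$ almost surely, and that $\mathbb P[\sup_jk_j\ge k\mid\mathcal F_0]\le2^{k_0-k}$.

On $[t_j,t_{j+1}]$ we have $|x|\le r_{k_j+1}$. Hence $x_t\to0$ as $t\uparrow\lim_jt_j$. This limit is infinite, because $\log|x|$ has bounded Itô coefficients along a bounded path and cannot diverge in finite time. The bound on $\sup_jk_j$ gives the second condition of Definition 2. ∎

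### D. Proof of Theorem 3

We use the following consequence of [8, Corollary 3.25]. Suppose that the coefficients of an SDE are smooth and compactly supported, and fix $j$. For $x\in\{\lambda_j>0\}$, the solution from $x$ has a density $\pi(x,y)$ at time $1$, which is smooth in $(x,y)$. On bounded sets, its $x$-derivatives of order at most $2$ are bounded by $C\min\{1,\lambda_j(x)\}^{-C}$.

Take a smooth cutoff $\chi$ that equals $1$ near $0$ and is supported in a ball where the bounds of Assumptions 2 and 4 hold. Let $P_t$ be the semigroup of the SDE with coefficients $\chi^2f_0$ and $\chi g_0$. Its generator is $\chi^2\mathcal L_0$, and its solutions do not leave that ball.

Put $W:=P_1V$. By the quoted estimate, $W$ is $\mathcal C^2$ for small $x\ne0$, and
$$|\nabla W|+\|\nabla^2W\|\le C|x|^{-N_1}$$
for some $N_1$. Itô's formula and Fatou's lemma give $P_tV\le V-\int_0^tP_s(\chi^2\varrho)\,\mathrm ds$. Hence $W\le V$ and, for small $x\ne0$,
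$$\mathcal L_0W=\lim_{t\downarrow0}t^{-1}P_1(P_tV-V)\le-P_1(\chi^2\varrho).$$

The logarithm of the norm has bounded Itô coefficients. So, with probability at least $1/2$, the norm at time $1$ is within a fixed factor of $|x|$. Consequently $W\asymp|x|^p$ and $\mathcal L_0W\le-c|x|^{p+q}$ near $0$.

For small $x$ and $|u|\le|x|$ we have $|\mathcal L_uW-\mathcal L_0W|\le C|x|^{-N_1}|u|$. Fix $N>1+N_1+p+q$. Then $\mathcal L_uW\le-c|x|^{p+q}$ whenever $|u|\le|x|^N$ and $x\ne0$ is small.

Take the ladder from the proof of Theorem 2, with $\lambda$ large and $r_1$ small. The first paragraph of Section VI-A, applied to $W$, shows that any $\delta$ with $\delta(x)\le|x|^N$ for $|x|\le r_1$ descends at all levels $k\le0$. Choose such a $\delta$ with $\delta(x)\le|x|$ everywhere, equal to $|x|^N$ near $0$, and satisfying the hypothesis of Proposition 2 for $k\ge1$. Proposition 3 completes the proof. ∎

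### E. Proof of Theorem 4

Item 3 follows from item 2, applied with $q'<2n\ell$ such that $1+\ell+q'/2>\kappa'$. Indeed, Assumption 2 with $q'$ implies Assumption 2 with $q$.

For items 1 and 2 we construct a system and a locally Lipschitz disturbance $\mathfrak u(x)$ of the stated size that destroys stability or convergence in every neighbourhood of $0$. This suffices. If a margin dominated $|\mathfrak u|$ near $0$, we could multiply $\mathfrak u$ by a cutoff to make it admissible everywhere.

In both constructions, $V$ is continuous, positive off the origin, radially unbounded and comparable to $|x|^p$ near $0$. Suitable $\alpha_1$ and $\alpha_2$ therefore exist.

#### 1) Item 1, and item 2 for $q\le2\ell$

For item 1, put $\iota:=0$ and $\phi_0(B):=\exp(-e^{-qB})$. For item 2, put $\iota:=1$ and $\phi_0(B):=e^{(\ell-q/2)B}$. Let $\chi:\mathbb R\to[0,1]$ be smooth and $1$-periodic, supported in $(0,\frac12)+\mathbb Z$, and equal to $1$ on $[\frac18,\frac38]$.

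Set $\phi:=\phi_0$ on $[0,\infty)$. On $[-j,1-j]$, for $j\ge1$, set $\phi:=\phi_0e^{t_j\chi}$, with $t_j\ge0$ chosen so that $\phi$ has integral $1$ over this interval. Since $\frac14e^{t_j}\min\phi_0\le1$, we have $t_j=O(e^{qj})$ if $\iota=0$, and $t_j=O(j)$ if $\iota=1$.

The map $\Phi(B):=\int_0^B\phi$ is a diffeomorphism of $\mathbb R$ that fixes the negative integers. Define $B(x):=\Phi^{-1}(\log|x|)$. Then $|B-\log|x||\le1$ for $0<|x|\le1$. Put
$$b:=e^{qB}\big(-p\phi+\tfrac\iota2\phi'\big),\qquad s:=\iota e^{qB/2}\phi,\qquad f_0(x):=\big(b-\tfrac{n-2}2s^2\big)x,\qquad g_0(x):=s|x|I.$$
By Itô's formula, $\log|x|$ has drift $b$ and diffusion coefficient $s$. Hence, for a scalar Brownian motion $\hat w$,
$$\mathrm dB=-pe^{qB}\mathrm dt+\iota e^{qB/2}\mathrm d\hat w.\tag{14}$$

Differentiation with respect to $\log|x|$ is the operator $\phi^{-1}\mathrm d/\mathrm dB$. For $B\le0$, the resulting derivatives of $b$ and $s$ are bounded by
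$$Ce^{qB}\big(1+|\phi'|/\phi+\iota|\phi''|/\phi\big)\qquad\text{and}\qquad C\iota e^{qB/2}\big(1+|\phi'|/\phi\big),$$
respectively. Both expressions are bounded, by the estimates on $t_j$. Also $b$ and $s$ are bounded at the negative integers, and hence on all of $B\le0$. Thus $f_0$ and $g_0$, extended by $0$ at the origin, are locally Lipschitz.

The function $V:=e^{pB}$ satisfies $\mathcal L_0V=-(1-\iota/2)p^2e^{(p+q)B}$, so Assumption 2 holds. If $\iota=1$, then $s\ge e^{\ell B}$, which gives Assumption 3.

Now take
$$\mathfrak u(x):=4p\,e^{qB}\phi(B)\,\chi(B+\tfrac12)\,x,$$
which is locally Lipschitz for the same reason. On its support, $\phi=\phi_0$. Near $0$ we therefore have $|\mathfrak u|\le\exp(-c|x|^{-q})$ if $\iota=0$, and $|\mathfrak u|\le C|x|^{1+\ell+q/2}$ if $\iota=1$. The drift in (14) becomes $pe^{qB}(4\chi(B+\frac12)-1)$.

If $\iota=0$, this creates equilibria arbitrarily close to the origin. If $\iota=1$, let $S$ be a function with
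$$S'(B)=\exp\Big(2p\int_B^0\big(4\chi(\xi+\tfrac12)-1\big)\,\mathrm d\xi\Big).$$
Then $S(B_t)$ is a local martingale. Since $4\chi-1$ has nonnegative mean, $S(-\infty)=-\infty$. A continuous local martingale almost surely does not tend to $-\infty$. So a nonzero solution almost surely does not both stay near the origin and converge to it.

#### 2) Item 2 for $2\ell<q<2n\ell$

Here $n\ge2$. We confine the state to a long thin tube, along which a very weak drift decides the direction of motion. Put
$$\beta:=\frac{q-2\ell}{2(n-1)}\in(0,\ell),\qquad r:=|x|,\qquad\omega:=r^{1+\beta},\qquad\sigma:=r^{1+\ell},\qquad\epsilon:=\sigma/\omega.$$

*Step 1: the tube.* For $j\ge1$, divide the cube $Q_j:=[2^{-j},2^{1-j}]\times[0,2^{-j}]^{n-1}$ into $N_j^n$ equal cells, where $N_j:=2^{\lceil\beta j\rceil}$. Traverse the cells slice by slice in the direction of decreasing $x_1$. Within the slices, follow a fixed snake path that begins at the cell touching the $x_1$-axis, alternately forwards and backwards. Since $N_j$ is even, the last cell of $Q_j$ adjoins the first cell of $Q_{j+1}$.

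This produces a sequence of cells in which consecutive cells share a full face of the smaller one. Call that face a *window*. The $i$-th cell lies at distance $r\asymp i^{-1/(n\beta)}$ from the origin and has side comparable to $\omega$.

Let $\mathbb D$ be the closed unit ball of $\mathbb R^{n-1}$. For $i\ge2$, smoothly embed $[i,i+1]\times\mathbb D$ in the $i$-th cell as a pipe joining its two windows and meeting the boundary of the cell only there. Near each window, let the embedding be a similarity onto the perpendicular cylinder centred at the window, with radius one tenth of the window's side.

Up to similarity, only finitely many configurations of a cell and its windows occur. So finitely many model pipes suffice. After orthogonal changes of the $\mathbb D$-coordinate, the pipes join to a smooth embedding $x=\Xi(s,z)$ of $[2,\infty)\times\mathbb D$. With $\Psi:=\Xi^{-1}$, we have
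$$r\asymp s^{-1/(n\beta)},\qquad|D^i\Xi|\le C\omega,\qquad|D^i\Psi|\le C\omega^{-i}\qquad(i=1,2,3).\tag{15}$$
In particular, $\epsilon^2/s^2\asymp r^q$.

*Step 2: the system.* We will choose a constant $M$, then an integer $\nu$, then a large $s_0\ge4$. All constants below are independent of $s_0$. Dependence on $\nu$ is shown by a subscript. In the coordinates $(s,z)$, put
$$\zeta:=|z|^2+(s_0-s)_+^4,\qquad Y:=\big(\tfrac12(s_0-s)_+,\,-z\big).$$
The *tube* is the set $\{\zeta\le1\}$. In this subsection $\nabla$ acts in $(s,z)$. On the tube, $Y\cdot\nabla\zeta=-2\zeta$ and $|\nabla\zeta|^2\le16\zeta$. Moreover, $|\nabla\zeta|\ge1$ where $\zeta\ge\frac12$.

Let $\chi(\zeta)\in[0,1]$ be smooth, equal to $1$ for $\zeta\le\frac12$, and equal to $0$ for $\zeta\ge\frac34$ and off the tube. Let $e_1$ be the unit vector in the $s$-direction, and let $\Delta_x$ be the Laplacian in $x$. Define $g_0:=\sigma I$ and $f_0:=\chi f^{\rm in}+(1-\chi)f^{\rm out}$, where
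$$f^{\rm out}:=-(p+n)r^{2\ell}x,\qquad f^{\rm in}:=D\Xi\Big(Y+\frac{M\epsilon^2}se_1-\frac{\sigma^2}2\Delta_x\Psi\Big).$$
By (15), both fields are $O(\omega)$ on the tube and have bounded derivatives there. The derivative of $\chi$ with respect to $x$ is $O(1/\omega)$. So $f_0$ is locally Lipschitz, including at $0$, and Assumption 3 holds.

On the tube, the generator is
$$\mathcal L_0=\chi\,Y\cdot\nabla+\epsilon^2\big(\tfrac12\operatorname{Tr}(\Sigma\nabla^2)+b\cdot\nabla\big),\qquad\Sigma:=\omega^2D\Psi D\Psi^\top.$$
Here $cI\preceq\Sigma\preceq CI$, the vector $b$ is bounded, and $b=Me_1/s$ where $\zeta\le\frac12$.

*Step 3: the Lyapunov function.* Let $V_1:=s^{-p/(n\beta)}$ and $V_2:=Ar^p$, with $A$ so large that $V_2\ge2V_1$. Then $\Gamma:=V_2-V_1\asymp r^p$. By (15), the first two derivatives of $V_1$ and $V_2$ in $(s,z)$ are $O(r^{p+\beta})$.

Choose $M\ge1+\frac12\big(1+\frac p{n\beta}\big)\sup\Sigma_{11}$. Since $Y\cdot\nabla V_1\le0$,
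$$\mathcal L_0V_1\le-c\,\epsilon^2s^{-2}V_1\le-cr^{p+q}\qquad\text{where }\zeta\le\tfrac12.\tag{16}$$
With drift $f^{\rm out}$, the generator applied to $V_2$ equals $-cr^{p+2\ell}$. The difference $f^{\rm in}-f^{\rm out}$ is $O(\omega)$. Thus, for all $x\neq0$,
$$\mathcal L_0V_2\le-cr^{p+2\ell}+C\chi r^{p+\beta}.\tag{17}$$

Let $\Theta$ increase from $0$ to $1$ on $[0,1]$, with $\Theta'$ proportional to $\zeta^\nu(1-\zeta)^{3\nu}$. Directly from this formula,
- on $(0,\frac34]$, we have $\Theta''\le\nu\Theta'/\zeta$ and $\Theta\le C_\nu\zeta\Theta'$;
- on $[\frac12,1]$, we have $\Theta''\le-4\nu\Theta'$ and $1-\Theta\le\Theta'$.

Set $V:=V_1+\Theta(\zeta)\Gamma$ on the tube and $V:=V_2$ off it. Then $V\in\mathcal C_0^2$ and $V\asymp r^p$. Off the tube, (17) gives the required decrease.

Where $\zeta\le\frac12$, the product rule gives, for large $s_0$,
$$\mathcal L_0(\Theta\Gamma)\le\Gamma\Theta'\big(-2\zeta+C_\nu r^\beta\zeta+C_\nu\epsilon^2\big)\le\Gamma\Theta'\big(-\zeta+C_\nu\epsilon^2\big)\le C_\nu r^p\epsilon^{2\nu+2}.$$
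The last step uses $\Theta'\le C_\nu\zeta^\nu$. We require
$$2\nu(\ell-\beta)>3n\beta.\tag{18}$$
Then $\epsilon^{2\nu}=o(s^{-3})$, and so $\epsilon^{2\nu+2}=o(r^q)$. Together with (16), this gives $\mathcal L_0V\le-cr^{p+q}$ in this region.

Where $\frac12\le\zeta\le1$, we write
$$\mathcal L_0V=(1-\Theta)\mathcal L_0V_1+\Theta\mathcal L_0V_2+\Gamma\mathcal L_0\Theta+\epsilon^2\Theta'\,\nabla\zeta^\top\Sigma\nabla\Gamma.$$
The first and last terms are at most $C\epsilon^2\Gamma\Theta'$. Using (17) and the bounds on $\Theta$, we obtain
$$\mathcal L_0V\le-c\,\Theta r^{p+2\ell}+\Gamma\Theta'\big[\chi\zeta(-2+C_\nu r^\beta)+\epsilon^2(C-c\nu)\big].$$
Choose $\nu$ large, subject to (18), and then $s_0$ large. The bracket is then nonpositive. Since $\Theta\ge\Theta(\frac12)$ and $q>2\ell$, Assumption 2 holds.

*Step 4: the disturbance.* Let
$$\mathfrak u:=-\chi M\epsilon^2s^{-1}\partial_s\Xi.$$
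It is locally Lipschitz by (15), and $|\mathfrak u|\le C\omega\epsilon^2/s\le Cr^{1+\ell+q/2}$.

For $s_1>s_0$, consider the region $\{s\ge s_1,\ \zeta\le\frac12\}$. There the perturbed generator is
$$\mathcal L=-z\cdot\nabla_z+\tfrac12\epsilon^2\operatorname{Tr}(\Sigma\nabla^2).$$
Thus $s$, stopped on leaving the region, is a nonnegative local martingale and is almost surely bounded. So a solution that never leaves the region almost surely does not converge to $0$.

The function $W:=\zeta^{\nu+1}+1/s_1-1/s$ is nonnegative on the region. By (18), for all large $s_1$,
$$\mathcal LW\le(\nu+1)\zeta^\nu\big(-2\zeta+C_\nu\epsilon^2\big)-\epsilon^2\Sigma_{11}s^{-3}\le C_\nu\epsilon^{2\nu+2}-c\epsilon^2s^{-3}\le0.$$
Start at $z=0$ and any $s>s_1$, so that $W\le1/s_1$ initially. The probability of leaving through $\{\zeta=\frac12\}$ is then at most $2^{\nu+1}/s_1$, which is at most $\frac12$ for large $s_1$.

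Therefore, with probability at least $\frac12$, the solution either reaches $s=s_1$ or fails to converge. This holds for initial points arbitrarily close to the origin and for every large $s_1$, which contradicts Definition 2. ∎

## VII. Conclusion

We gave an explicit robustness margin for GASp of SDEs with locally Lipschitz coefficients. Under power-law Lyapunov bounds with $q>0$, the worst-case margin is exponentially small in $|x|^{-q}$. A power-law lower bound on the noise in all directions raises it to a power of $|x|$, with the critical exponent (1). For smooth coefficients, a quantitative bracket condition also gives a power margin. We have not determined whether the logarithmic factor in (7) is necessary, nor the best exponent under Assumption 4.
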